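# PHANTOM HARM IN STRUCTURED MIXTURE MODELS: A SHARP TWO-THIRDS LAW

Claude

*Autonomous unpublished manuscript*

*Abstract:* Structured mixture models are used to find patient subgroups, and a negative fitted subgroup effect is taken to suggest that some patients are harmed. We ask how much harm the model can report when every patient benefits. Suppose treatment is randomized, the baseline regression is correct, the noise is Gaussian with standard deviation $\sigma_0$, and all individual effects lie in $[0,B]$ with $B\le\sigma_0$. We prove that the worst-case reported harm per patient has exact order $\sigma_0^{1/3}B^{2/3}$. For weak signals, this exceeds the largest true benefit by an unbounded factor. The upper bound holds in any dimension at every stationary point of the population likelihood. It is attained with one covariate by the global maximizer, which can place almost all patients in the harmed subgroup. A linear interaction already produces the effect, with exponent $3/4$. Exact and variational spike-and-slab posteriors inherit the false conclusion in high dimensions. The amplification disappears when the logistic gate is removed.

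*Key words and phrases:* Mixture of experts, model misspecification, subgroup analysis, variational Bayes.

## 1. Introduction

The structured mixture model of Shen and He (2015) gives each patient one of two treatment effects, with probabilities set by a logistic function of covariates, called the gate. Zhang et al. (2025) developed Bayesian variable selection for it, and Zhang and Shen (2025) made the inference scalable through variational Bayes (VB). In both applications of the latter paper, the two fitted effects have opposite signs, which is read as possible harm to one subgroup.

The theory behind this reading assumes that the true effect takes exactly two values. A benefit that changes gradually with age or body weight violates that assumption. One might expect the fitted effects still to summarize the true ones, and so to stay within their range. This raises our question: if every patient benefits, can the model report harm, and how much?

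Earlier work approaches the question from several sides. Mixtures can create spurious classes (Bauer and Curran, 2003). Misspecified mixtures without a gate are studied by Dwivedi et al. (2018), Guha et al. (2021), and Serov et al. (2026). Bariletto et al. (2026) give parameter contraction rates for gated mixtures when the truth belongs to the model. Kallus (2022) bounds harm when it is not identified, and Blandhol et al. (2022) ask when instrumental variable estimands preserve signs. The closest technique is the sign-change analysis of Lindsay and Roeder (1992, 1997), which rules out false harm for ungated mixtures with a known baseline. We know of no earlier result on its size in a gated mixture.

We answer the question in three steps. First, we bound the reported harm by the two-thirds power of the true heterogeneity, with the baseline regression and noise variance both estimated. Second, we derive exact asymptotics showing that this power is attained. Third, we show that exact and variational posteriors become certain of the false harm in high dimensions.

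The mechanism can be described informally. A straight line is a limit of ever taller sigmoids, a kind of degeneracy familiar from neural networks (Petersen et al., 2021). At unit noise level, a sigmoid of height $\Delta$ that follows a trend of size $\varepsilon$ bends by about $\varepsilon^3/\Delta^2$. In a mixture, height also adds variance to the treated arm, at a likelihood cost of order $\Delta^4$. If the true curve bends the other way, the bending costs $\varepsilon^4/\Delta^2$, and the two costs balance at $\Delta\asymp\varepsilon^{2/3}$.

Section 2 sets up the problem, Section 3 states the results, and Section 4 discusses them. All proofs are in the supplementary materials below.

## 2. Problem Setup

### 2.1 Structured mixture model

Let $z$ be prognostic covariates, $x$ predictive covariates including an intercept, and $t\in\{0,1\}$ the treatment. With $\theta=(\beta,\alpha_1,\alpha_2,\gamma,\sigma)$, the working density is

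$$
f_\theta(y\mid x,z,t)=\pi\,\phi_\sigma(y-z^T\beta-t\alpha_1)+(1-\pi)\,\phi_\sigma(y-z^T\beta-t\alpha_2).\tag{2.1}
$$

Here $\pi=\Lambda(x^T\gamma)$, $\Lambda$ is the logistic function, and $\phi_\sigma$ is the $N(0,\sigma^2)$ density. We label the classes so that $\alpha_1\ge\alpha_2$. The fitted individual effect $A$ equals $\alpha_1$ with probability $\pi$ and $\alpha_2$ otherwise. The *reported harm per patient* is

$$
H(\theta)=E\max(-A,0).
$$

### 2.2 Data-generating law

The data come from a randomized trial,

$$
Y=z^T\beta_0+t\xi+\sigma_0N,\tag{2.2}
$$

where $t\sim\mathrm{Bern}(\rho)$ with $0<\rho<1$, $N$ is standard normal, and $t$, $N$ and $(x,z,\xi)$ are independent. The individual effect $\xi$ may depend arbitrarily on the covariates. Its law is identified by deconvolution, so nothing below is due to a lack of identification. When $\xi\ge0$, we call $H$ *phantom harm*.

Let $f_0$ be the true conditional density and $\mathcal K(\theta)=E\log(f_0/f_\theta)$. A *stationary point* is a zero of $\nabla\mathcal K$. These points include all local and global optima of the population likelihood.

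### 2.3 Priors and variational approximation

Following Zhang and Shen (2025), the prior $\Pi$ takes $\sigma^2\sim\mathrm{IG}(a_0,b_0)$ and, independently given $\sigma$,

$$
\beta_j\sim(1-q_\beta)\delta_0+q_\beta N(0,\sigma^2\tau_\beta^2),\quad
\gamma_j\sim(1-q_\gamma)\delta_0+q_\gamma N(0,\tau_\gamma^2),\quad
\alpha_k\sim N(0,\sigma^2\sigma_\alpha^2).
$$

Let $L_n$ be the likelihood of $n$ independent observations. Their VB posterior maximizes the evidence lower bound (ELBO) $E_Q\log L_n-\mathrm{KL}(Q\|\Pi)$ over products of spike-and-slab, normal and inverse gamma factors. Their algorithm targets an augmented ELBO, with an additional Bernoulli factor and Pólya-Gamma factor for each patient.

We write $\hat Q_n$ for any one of the exact posterior, the VB posterior, and the $\theta$-marginal of the augmented maximizer. Maximization up to an additive constant suffices.

## 3. Sharp Bounds on Phantom Harm

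### 3.1 Notations

By rescaling we take $\sigma_0=1$, except in Corollary 1. Put

$$
\bar\rho=1-\rho,\quad \Delta=\alpha_1-\alpha_2,\quad w=E\pi,\quad v=w(1-w),\quad V=\Delta^2v,\quad S=\Delta v.
$$

Thus $V=\operatorname{Var}A$ and $S=E\max(EA-A,0)$. For random variables, $\|\cdot\|_2$ is the $L^2$ norm and $\|\cdot\|_{\psi_2}$ the sub-Gaussian norm. Positive constants $c,C$ may change between occurrences.

### 3.2 A dimension-free upper bound

**Condition 1.** *(i) $M:=\|\xi-E\xi\|_{\psi_2}$ is finite and $x$ is integrable. (ii) $\|z^Tb\|_{\psi_2}\le C_z\|z^Tb\|_2<\infty$ for all $b$.*

Condition 1 covers Gaussian designs of any dimension, and $x$ and $z$ may overlap. Constants in this subsection depend only on $\rho$ and $C_z$.

**Lemma 1.** *Under Condition 1, every stationary point satisfies*

$$
\|z^T(\beta-\beta_0)\|_2+|EA-E\xi|\le CM,\qquad V\le C(M+M^2),\qquad \sigma^2=1-\rho V+O(M^2).
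$$

For small $M$, Lemma 1 bounds phantom harm by $CM^{1/2}$. A cancellation among the score equations improves the exponent.

**Theorem 1.** *Under Condition 1, every stationary point satisfies*

$$
\Delta\le C\max\{M/v,\;M^{2/3}/\sqrt v\}.
$$

*If $E\xi\ge0$, then $H(\theta)\le C(M+M^{2/3})$.*

The term $M^{2/3}$ comes from the gate.

**Proposition 1.** *Assume Condition 1 and $x=1$.*

*(i) If $E\xi\ge0$, every stationary point has $H\le CM$.*

*(ii) If $\xi$ is bounded and $(\beta,\sigma)$ is fixed at its true value, then at every stationary point $\alpha_1$ and $\alpha_2$ lie in the convex hull of the support of $\xi$.*

Part (ii) is a direct application of the method of Lindsay and Roeder (1992, 1997), included for comparison.

### 3.3 Attainment of the bound

**Condition 2.** *The scalar covariate $U$ is bounded, has mean zero and variance one, and has at least four support points. The constant $m$ exceeds $\|U\|_\infty$.*

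Let $P_j$ be the monic orthogonal polynomial of degree $j$ in $U$. Consider the trial with $x=z=(1,U)^T$ and

$$
\xi=\varepsilon(m+U+\eta P_3)+\kappa\varepsilon^{4/3}P_2.\tag{3.1}
$$

For small $\eta$ and $\varepsilon$, every patient has a benefit between $c\varepsilon$ and $C\varepsilon$.

**Theorem 2.** *Under Condition 2, there is $\eta_0>0$, depending only on $\rho$, $m$ and the law of $U$, such that the following holds. In either case below, $\mathcal K$ attains its minimum for all small $\varepsilon$, and every choice of global minimizers has the stated behavior as $\varepsilon\to0$.*

*(i) (Linear effect) If $\eta=\kappa=0$, then $w\to1/2$ and*

$$
V\sim\Big(\frac{2\|P_3\|_2^2}{9\bar\rho}\Big)^{1/4}\varepsilon^{3/2}.
$$

*(ii) (Curved effect) If $0<\eta\le\eta_0$ and $\kappa\in\mathbb R$ are fixed, then*

$$
V\sim V_0\,\varepsilon^{4/3},\qquad V_0=\Big(\frac{2\eta\|P_3\|_2^2}{3\bar\rho}\Big)^{1/3},\qquad
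\frac{1-2w}{\sqrt v}=2\kappa\sqrt{V_0}\,\{1+O(\eta)\}+o(1),
$$

*where the constant in $O(\eta)$ does not depend on $\kappa$.*

*In both cases, $\alpha_2\sim-\{wV/(1-w)\}^{1/2}$ and $H\sim\sqrt{vV}$.*

For example, take $U$ uniform, equal allocation and a positive linear effect. The model then splits the population into two halves with effects asymptotic to about $\pm0.85\,\varepsilon^{3/4}$. In case (ii), a large $\kappa$ makes the fraction $1-w$ declared harmed exceed any given number below one.

**Corollary 1 (Two-thirds law).** *Fix $\rho$, and fix $C_z$ large enough to admit one design from Condition 2. Let $H^*(B)$ be the supremum of $H(\theta)$ over all trials satisfying Condition 1 with $0\le\xi\le B$, and over all global minimizers of $\mathcal K$. Then*

$$
H^*(B)\asymp\sigma_0^{1/3}B^{2/3},\qquad 0<B\le\sigma_0.
$$

*The same holds with stationary points in place of global minimizers.*

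The upper bound is Theorem 1 with $M\le CB$. The lower bound is Theorem 2(ii) with $\kappa=0$ and $\varepsilon$ a small multiple of $B/\sigma_0$.

### 3.4 Extension to high-dimensional variational Bayes

Let $p$ be the total number of covariates and $\bar p=p\vee n$.

**Condition 3.** *(i) (Design) $x=(1,U,\tilde x^T)^T$ with $\tilde x$ independent of $U$. The entries of $x$, $z$ and $\beta_0$, and the number of nonzero entries of $\beta_0$, are uniformly bounded. (ii) (Prior) $\bar p^{-C}\le q_\beta,q_\gamma\le\min(1/2,C/p)$ and $1\le\tau_\beta^2,\tau_\gamma^2\le\bar p^{\,C}$. The other hyperparameters are fixed.*

Part (ii) includes the prior scaling in Condition 3 of Zhang and Shen (2025). Set $b_n=\log\bar p$. If $q_\beta,q_\gamma\le\bar p^{-1-c}$, one may instead set $b_n=1$.

**Theorem 3.** *Assume Conditions 2 and 3.*

*(i) Let $\xi=\varepsilon_n(m+U)$, and suppose that*

$$
a_n^2:=b_n\Big(\varepsilon_n+\frac{\log\bar p}{n\varepsilon_n^2}\Big)\to0.
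$$

*Then, for every $M_n\to\infty$,*

$$
\hat Q_n\Big(H(\theta)\ge\frac{\varepsilon_n}{M_n\sqrt{a_n}}\Big)\to1\quad\text{in probability}.
$$

*(ii) Fix a trial from Theorem 2 with $\eta$ and $\varepsilon$ sufficiently small. As $n\to\infty$, the $\hat Q_n$-mass of every neighborhood of the set of global minimizers tends to one in probability.*

By part (i), all three posteriors become certain that a subgroup is harmed. They also become certain that the harm per patient exceeds any fixed multiple of the largest true benefit. By part (ii), they attain the two-thirds law.

**Remark 1.** When $b_n=1$, part (i) requires only $\varepsilon_n\to0$ and $n\varepsilon_n^2/\log\bar p\to\infty$. The latter is the usual sample size for finding one active covariate among $p$. The false conclusion therefore appears at the same scale as successful variable selection.

## 4. Discussion

A negative subgroup effect in a structured mixture is the lower asymptote of a fitted sigmoid, and it can lie far outside the range of true effects. Its sign is evidence of harm only to the extent that the two-valued model is trusted. More data, exact computation and global optimization do not remove the problem. We have not reanalyzed the applications in Zhang and Shen (2025), and do not claim that their conclusions are wrong.

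One summary that always preserves the sign is $E\{(1-\pi)\xi\}/E(1-\pi)$. It is estimable under randomization, although it generally differs from $\alpha_2$ even in a correct model.

Our lower bounds are weak-signal results, and Theorem 3 concerns ELBO maximizers rather than particular algorithmic iterates. The sharp exponent for more than two classes remains open.

## Supplementary Materials

### S1. Proofs for Section 3.2

Fix a stationary point. Put

$$
\zeta=z^T(\beta-\beta_0),\quad D=\xi-\zeta,\quad \ell=x^T\gamma,\quad h=\Delta/\sigma^2,\quad \delta=\sigma^2-1,\quad \mu_0=EA.
$$

The residual $Y-z^T\beta$ is $N-\zeta$ under control and $W=D+N$ under treatment. Define

$$
R(y)=\Lambda\{\ell+h(y-(\alpha_1+\alpha_2)/2)\},\qquad R=R(W),\qquad \hat A=\alpha_2+\Delta R.
$$

The score equations are

$$
E\{R(W-\alpha_1)\}=E\{(1-R)(W-\alpha_2)\}=0,\qquad E\{x(R-\pi)\}=0,\tag{S.1}
$$

$$
\bar\rho E(z\zeta)=\rho E\{z(W-\hat A)\},\tag{S.2}
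$$

$$
\sigma^2=\bar\rho(1+E\zeta^2)+\rho E\{(W-\hat A)^2+\Delta^2R(1-R)\}.\tag{S.3}
$$

**Proof of Lemma 1.** Let $\bar A=E(\hat A\mid x,z,\xi)$, $r=D-\bar A$, and

$$
k=\frac{\Delta^2}{\sigma^2}E\{R(1-R)\},\quad \nu=E(\hat A-\bar A)^2,\quad J=Er^2+\frac{\bar\rho}{\rho}E\zeta^2,\quad \Gamma=E(r\xi).
$$

Gaussian integration by parts gives $E(N\hat A)=k$, so $k^2\le\nu$ by Cauchy–Schwarz. By (S.1), $ER=w$, $Er=0$ and $\mu_0=ED$.

Weighting the first two equations of (S.1) by $\alpha_1$ and $\alpha_2$ gives $E(W\hat A)=E\hat A^2+k\sigma^2$. Equivalently, $E(r\bar A)=\nu+k\delta$. Equation (S.2) gives $E(r\zeta)=\bar\rho E\zeta^2/\rho$. Using $\xi=r+\bar A+\zeta$, and then (S.3), we obtain

$$
\Gamma=J+\nu+k\delta,\qquad \delta=\rho(\Gamma-k).
$$

Hence $(1-\rho k)\Gamma=J+\nu-\rho k^2\ge J+\bar\rho\nu$. Also $0\le\rho k<1$ by (S.3). Therefore

$$
J+\bar\rho\nu\le\Gamma=\operatorname{Cov}(r,\xi)\le CM\sqrt J.
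$$

It follows that $J$, $\nu$, $\Gamma$, $k^2$ and $|k\delta|$ are all $O(M^2)$. In particular $\|\zeta\|_2\le CM$ and $|\mu_0-E\xi|\le CM$. With Condition 1,

$$
\|D-\mu_0\|_{\psi_2}+\|\bar A-\mu_0\|_2\le CM.\tag{S.4}
$$

Finally, $V=\operatorname{Var}\hat A+k\sigma^2=k+O(M^2)$ and $\delta=-\rho k+O(M^2)$. ∎

The next lemma drives both Theorem 1 and Theorem 2. Write the fitted conditional mean as $\mu=\mu_0+u$, where $u=\Delta(\pi-w)$. Let $e=D-\mu$, so that $Ee=0$, and define

$$
G(\pi)=\frac12\int_w^\pi\frac{(\pi-s)^2}{s^2(1-s)^2}\,ds.
$$

**Lemma S1.** *There is $g_0>0$ with the following property. If $S>0$ and $g:=M/S\le g_0$, then $\Delta\le Cg$, $\|u\|_2\le CM$, $\|\bar A-\mu\|_2\le C\Delta^2M$, and*

$$
\begin{aligned}
E(eu)&=\bar\rho V^2\{1+O(g)\},\\
E(eu^2)&=\bar\rho\Delta V^2\{(1-2w)/2+O(g)\},\\
E\{eG(\pi)\}&=\bar\rho\Delta V\{1/4+O(g)\}.
\end{aligned}\tag{S.5}
$$

**Proof.** If $M>1$, Lemma 1 gives $S\le\sqrt V\le CM$, which is impossible for small $g_0$. So $M\le1$, and

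$$
V\le CM,\quad \Delta=V/S\le Cg,\quad M\le g\Delta,\quad M^2\le g^2V,\quad \delta=-\rho V\{1+O(g^2)\}.
$$

In particular, $h=\Delta\{1+O(\Delta^2)\}\le1$.

*Step 1: conditional scores.* Fix $(x,z,\xi)$. Put $q=\pi(1-\pi)$, $D_0=|D-\mu_0|$, and

$$
\psi_1(y)=\{R(y)-\pi\}/h,\qquad \psi_2(y)=R(y)(y-\alpha_1)-\pi(y-\mu).
$$

Let $\Psi_i(s,\varsigma)=E_N\psi_i(s+\sqrt\varsigma N)$, with primes denoting derivatives in $s$. Both $\psi_i$ have mean zero under the fitted mixture, so

$$
\pi\Psi_i(\alpha_1,\sigma^2)+(1-\pi)\Psi_i(\alpha_2,\sigma^2)=0.\tag{S.6}
$$

We use the bound $|\Lambda^{(j)}(\ell+b)|\le Cq\exp(|b|)$ for $1\le j\le3$. For $s\in[\alpha_2,\alpha_1]$ and $\varsigma$ between $1$ and $\sigma^2$, it gives

$$
\Psi_1''=\Delta q\{1-2\pi+O(\Delta)\},\qquad \Psi_2''=\Delta q\{2+O(\Delta)\}.
$$

For $s$ between $\mu$ and $D$, the same bound and $EN=0$ give

$$
|\Psi_1'(s,1)-q|+|\Psi_2'(s,1)|\le Cq\Delta(\Delta+D_0)\exp(D_0).
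$$

Here we used $\Psi_2'(s,1)=E_N\{R-\pi+(s-\alpha_1)R'+R''\}$, with $R$ and its derivatives evaluated at $s+N$.

Expand (S.6) to second order about $\mu$. Then change $\sigma^2$ to $1$ using $\partial_\varsigma\Psi_i=\Psi_i''/2$, and move $s$ from $\mu$ to $D$. With $d=-\delta-\Delta^2q$, the result is

$$
\Psi_1(D,1)=q\{e+\tfrac12\Delta(1-2\pi)d+\mathcal E_1\},\qquad \Psi_2(D,1)=q\{\Delta d+\mathcal E_2\},\tag{S.7}
$$

where

$$
|\mathcal E_i|\le C\Delta^2(\Delta^2q+V)+C\Delta|e|(\Delta+D_0)\exp(D_0).
$$

*Step 2: error bounds.* We have $\Delta^2q\le V+\Delta|u|$. Since $|e|\le D_0+|u|$ and $|u|\le\Delta$,

$$
|e|(\Delta+D_0)\exp(D_0)\le\Delta|u|+CD_0(\Delta+D_0)\exp(D_0).
$$

By (S.4), $\|D_0^j\exp(D_0)\|_2\le CM^j$ for $j=1,2$. Thus $\|\mathcal E_i\|_2\le C\Delta^2(M+\|u\|_2)$.

Since $\bar A-\mu=\Delta h\Psi_1(D,1)$, the same bound holds for $\|\bar A-\mu\|_2$. Together with (S.4), this gives $\|u\|_2\le CM$ for small $g_0$. Consequently,

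$$
\|\mathcal E_i\|_2\le Cg\Delta V,\qquad \|q-v\|_2\le\|\pi-w\|_2\le Cgv,\qquad \|d+\bar\rho V\|_2\le CgV.
$$

Let $\ell_0=\Lambda^{-1}(w)$. Because $|\ell-\ell_0|\le|\pi-w|/\min(q,v)$, we have $q|\ell-\ell_0|\le|\pi-w|/(4v)$. Hence $\|q(\ell-\ell_0)\|_2\le Cg$.

*Step 3: cancellation.* Equations (S.1) imply

$$
E\Psi_1(D,1)=0,\qquad E\{(\ell-\ell_0)\Psi_1(D,1)\}=0,\qquad E\Psi_2(D,1)=-E(\pi e).
$$

Insert (S.7) and apply Cauchy–Schwarz with the bounds of Step 2. This gives

$$
\begin{aligned}
E(qe)&=\bar\rho\Delta Vv\{(1-2w)/2+O(g)\},\\
E\{q(\ell-\ell_0)e\}&=O(g\Delta V),\\
E(\pi e)&=\bar\rho\Delta Vv\{1+O(g)\}.
\end{aligned}
$$

The first two lines of (S.5) follow from $Ee=0$ and $(\pi-w)^2=-q+(1-2w)\pi+w^2$.

As a function of $\pi$, the quantity $q(\ell-\ell_0)$ has third derivative exactly $-1/q^2$. Taylor's formula at $w$ therefore gives

$$
G(\pi)=(\pi-w)+\frac{1-2w}{2v}(\pi-w)^2-q(\ell-\ell_0).
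$$

Thus $E\{eG(\pi)\}=\bar\rho\Delta V\{v+(1-2w)^2/4+O(g)\}$. Since $v+(1-2w)^2/4=1/4$, the proof is complete. ∎

**Proof of Theorem 1.** If $S\le M/g_0$, then $\Delta\le M/(g_0v)$. Otherwise Lemma S1 applies. For $s$ between $w$ and $\pi$, concavity gives $s(1-s)\ge v(\pi-s)/(\pi-w)$. Hence

$$
|G(\pi)|\le\frac{|\pi-w|^3}{2v^2}=\frac{\Delta|u|^3}{2V^2}.
$$

Since $G(\pi)$ has the sign of $u$ and $e=D-\mu_0-u$,

$$
eG(\pi)\le(D_0-|u|)\,|G(\pi)|\le\frac{\Delta D_0^4}{2V^2}.
$$

Taking expectations and using (S.4) and (S.5) gives $V^3\le CM^4$. This proves the bound on $\Delta$.

Finally, $H\le\max(-\mu_0,0)+S$, and $\mu_0\ge-CM$ when $E\xi\ge0$. ∎

**Proof of Proposition 1.** (i) Here $\pi=w$, so $G(\pi)=0$. The last line of (S.5) then rules out $S>M/g_0$.

(ii) If $\alpha_1=\alpha_2$, both equal $E\xi$. Otherwise, let $f$ and $\tilde f$ be the densities of $\xi+N$ and $A+N$. The score equations say that

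$$
s\mapsto\int(f/\tilde f-1)(y)\,\phi_1(y-s)\,dy
$$

has double zeros at $\alpha_1$ and $\alpha_2$.

The Gaussian convolution of a nonzero signed measure with at most $j$ sign changes has at most $j$ zeros, counted with multiplicity (Karlin, 1968). If one $\alpha_k$ lies outside the convex hull, the difference between the laws of $\xi$ and $A$ has at most three sign changes. Two applications of the stated fact allow the displayed function at most three zeros, a contradiction. ∎

### S2. Proof of Theorem 2

Constants may now depend on $m$ and the law of $U$. Let $d_H^2(\theta)=E\int(\sqrt{f_\theta}-\sqrt{f_0})^2dy$, so that $d_H^2\le\mathcal K$. In the next two lemmas, $x=(1,U,\tilde x^T)^T$ with $\tilde x$ independent of $U$, $z$ is arbitrary, and $\xi$ is a function of $U$ with $|\xi|\le C\varepsilon$.

**Lemma S2.** *Let $\theta^\circ$ have $\beta=\beta_0$, $\sigma=1$, effects $\varepsilon m\pm\varepsilon^{3/4}$, and $x^T\gamma=2\varepsilon^{1/4}U$. Then, for $\varepsilon\le1$,*

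$$
\mathcal K(\theta^\circ)\le C\{\|\xi-\varepsilon(m+U)\|_2^2+\varepsilon^3\}.
$$

**Proof.** Put $s=\varepsilon^{3/4}$, $l=\varepsilon^{1/4}U$ and $b=\xi-\varepsilon m$. The control arm is fitted exactly. The conditional divergence in the treated arm is

$$
\frac{b^2+s^2}{2}-E_N\log\frac{\cosh\{l+s(b+N)\}}{\cosh l}=\frac{(b-s\tanh l)^2}{2}+O(s^4),
$$

by a fourth-order Taylor expansion. Finally, $s\tanh l=\varepsilon U+O(\varepsilon^{3/2})$. ∎

**Lemma S3.** *Let $a$ be sufficiently small and $\varepsilon^2\le a$. Suppose $\|\xi-\varepsilon(m+U)\|_\infty\le a\varepsilon$ and $d_H(\theta)\le a\varepsilon$. Then the coefficient $\gamma_U$ of $U$ satisfies*

$$
0<\gamma_U\le C\sqrt a,\qquad \min(H,S)\ge\frac{\varepsilon}{8\gamma_U},\qquad \min(w,1-w)\ge c\varepsilon.
$$

**Proof.** Given the covariates, the fitted treated density is the fitted control density convolved with the law of $A$. Convolution does not increase Hellinger distance. So replacing $(\beta,\sigma)$ by $(\beta_0,1)$ leaves the treated arm within distance $Ca\varepsilon$ of the truth.

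Let $F(s)=\int_0^s\exp(-y^2/4)\,dy$. This function is bounded, odd and increasing, with $|F(s)|\le|s|$ and $F(s)=s+O(|s|^3)$. It is a constant multiple of $E\{\Phi(s+N)-1/2\}$, where $\Phi$ is the normal distribution function. Since Hellinger distance dominates total variation,

$$
\|\pi F(\alpha_1)+(1-\pi)F(\alpha_2)-\varepsilon(m+U)\|_2\le Ca\varepsilon.\tag{S.8}
$$

Fix a value of $\tilde x$ at which this bound holds conditionally. At that value, write $\pi F(\alpha_1)+(1-\pi)F(\alpha_2)=\varepsilon\{m+T(U)\}$.

Choose once and for all four disjoint compact intervals of positive $U$-probability. They contain points $u_1<\dots<u_4$ with $|T(u_i)-u_i|\le Ca$. Thus $T$ is increasing and $\gamma_U>0$.

The function $T$ is a Möbius transform of $\exp(\gamma_Uu)$, and such transforms preserve cross-ratios. With $u_{ij}=u_i-u_j$ and $T_{ij}=T(u_i)-T(u_j)$,

$$
\frac{T_{21}T_{43}}{T_{31}T_{42}}=\frac{\sinh(\gamma_Uu_{21}/2)\sinh(\gamma_Uu_{43}/2)}{\sinh(\gamma_Uu_{31}/2)\sinh(\gamma_Uu_{42}/2)}.
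$$

Divide by $u_{21}u_{43}/(u_{31}u_{42})$. The left side becomes $1+O(a)$. By Euler's product for $\sinh$, the right side becomes at most $1-c\min(\gamma_U^2,1)$. Hence $\gamma_U^2\le Ca$.

By the mean value theorem, $T'\ge1/2$ at some point of $[u_1,u_4]$. At that point $|T|\le C$, and

$$
\{F(\alpha_1)-F(\alpha_2)\}\,\pi(1-\pi)\ge\varepsilon/(2\gamma_U).
$$

So both $F(\alpha_1)$ and $-F(\alpha_2)$ are at least $\varepsilon/(2\gamma_U)-C\varepsilon\ge\varepsilon/(3\gamma_U)$.

The numbers $wF(\alpha_1)$ and $-(1-w)F(\alpha_2)$ therefore sum to at least $\varepsilon/(3\gamma_U)$. By (S.8), they differ by at most $C\varepsilon$. Each is thus at least $\varepsilon/(8\gamma_U)$. The conclusions follow from $|F(s)|\le\min(|s|,C)$ and $S=w(1-w)(\alpha_1+|\alpha_2|)$. ∎

**Proof of Theorem 2.** Take $\varepsilon$ so small that $|\kappa|\varepsilon^{1/3}\le\varepsilon^{1/4}$. The constants below are then free of $\kappa$.

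*Step 1: existence.* Set $a=C_1(\eta+\varepsilon^{1/4})$ with $C_1$ large, and choose $\eta_0$ so that $a$ is small. Lemma S2 gives $\inf\mathcal K<a^2\varepsilon^2$.

For fixed small $\varepsilon$, the set $\{d_H\le a\varepsilon\}$ is compact. Indeed, the control arm bounds $\beta$ and $\log\sigma$. Lemma S3 bounds both gate coefficients and gives $\min(\pi,1-\pi)\ge c\varepsilon$. Letting some $|\alpha_k|\to\infty$ would then force $\liminf d_H^2\ge c\varepsilon>a^2\varepsilon^2$.

Hence minimizers exist, and Lemma S3 applies to each of them. Write $\gamma$ for $\gamma_U$ in the rest of this proof. Since $M\le C\varepsilon$, Lemma S1 applies with $g\le C\gamma$.

*Step 2: expansion of the gate.* Let $\pi_0$ be the gate at $U=0$, and put

$$
\vartheta=1-2\pi_0,\qquad \lambda=\Delta\gamma\pi_0(1-\pi_0),\qquad \omega=\gamma(|\vartheta|+\gamma),\qquad \chi=\bar\rho V^3/\lambda^3.
$$

Taylor's formula and $EU=0$ give $1-2w=\vartheta+O(\gamma^2)$ and $\lambda=S\gamma\{1+O(\gamma^2)\}$. They also give, uniformly in $U$,

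$$
\frac u\lambda=U+\frac{\gamma\vartheta}{2}(U^2-1)+\frac{\gamma^2(3\vartheta^2-1)}{12}(U^3-EU^3)+O(\gamma^3).\tag{S.9}
$$

In particular, $u/\lambda=U+O(\omega)$. Lemma S3 and $\|u\|_2\le CM$ give $\lambda\asymp\varepsilon$. Moreover,

$$
\gamma^2=\frac{\lambda^2}{Vv}\{1+O(\gamma^2)\},\qquad G(\pi)=\frac{\Delta u^3}{6V^2}\{1+O(\gamma)\}.\tag{S.10}
$$

*Step 3: two equations.* Substitute (S.9) and (S.10) into (S.5), and use $Ee=0$. We obtain

$$
|E(eP_1)|+|E(eP_2)|\le C\omega(\chi+\|e\|_2),\qquad E(eP_3)=\tfrac32\chi+O\{\gamma(\chi+\|e\|_2)\}.\tag{S.11}
$$

Since $\zeta$ is affine in $U$, the residual $e$ is within $O(\varepsilon\gamma^3)$ of a cubic polynomial. Thus (S.11) implies $\|e\|_2\le C(\chi+\varepsilon\gamma^3)$.

Now compute $E(eP_3)$ directly from (3.1) and (S.9). Comparison with (S.11) gives

$$
\tfrac32\chi\{1+O(\gamma)\}=\|P_3\|_2^2\Big\{\varepsilon\eta+\frac{\lambda\gamma^2(1-3\vartheta^2)}{12}\Big\}+O(\varepsilon\gamma^3).\tag{S.12}
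$$

Hence $\chi\le C\varepsilon(\eta+\gamma^2)$. The same comparison for $E(eP_2)$ gives

$$
\lambda\gamma\vartheta\{1+O(\eta+\gamma^2)\}=2\kappa\varepsilon^{4/3}+O(\varepsilon\gamma^2).\tag{S.13}
$$

*Step 4: limits.* By (S.13), $\gamma|\vartheta|\le C(|\kappa|\varepsilon^{1/3}+\gamma^2)$. Suppose $\gamma$ stayed bounded away from zero along a sequence $\varepsilon\to0$. Then $|\vartheta|\le C\gamma+o(1)\le1/4$, so (S.12) would give $\chi\ge c\varepsilon\gamma^2$. But (S.10) would give $\chi=O(\varepsilon^3)$. Therefore $\gamma\to0$.

It follows from (S.11) that $E(eU)=o(\varepsilon)$. Equation (S.2) and Lemma S1 give

$$
\bar\rho E(\zeta U)=\rho E(eU)+O(\Delta^2\varepsilon)=o(\varepsilon).
$$

Since $E(eU)=\varepsilon-E(\zeta U)-\lambda\{1+O(\gamma)\}$, we conclude that $\lambda\sim\varepsilon$.

In case (i), (S.13) gives $\vartheta=O(\gamma)$. So $w\to1/2$ and $\gamma^2\sim4\varepsilon^2/V$. Equation (S.12) becomes $\bar\rho V^4\sim\frac29\|P_3\|_2^2\varepsilon^6$.

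In case (ii), (S.12) becomes $\bar\rho V^3\sim\frac23\eta\|P_3\|_2^2\varepsilon^4$. Equations (S.10) and (S.13) then give

$$
1-2w=2\kappa\sqrt{V_0v}\,\{1+O(\eta)\}+o(1).
$$

Because $(1-2w)^2+4v=1$, the value $v$ stays bounded away from zero, and we may divide by $\sqrt v$.

In both cases $\mu_0=O(\varepsilon)=o(\sqrt V)$. The final claims follow from $\alpha_2=\mu_0-w\Delta$ and $\alpha_1=\mu_0+(1-w)\Delta$. ∎

### S3. Proof of Theorem 3

We combine Lemmas S2 and S3 with the prior mass and testing method of Ghosal et al. (2000). Its variational form is due to Zhang and Gao (2020), Yang et al. (2020), and Ray and Szabó (2022). Let $L_0$ be the true likelihood, and put

$$
\mathcal L(Q)=E_Q\log(L_n/L_0)-\mathrm{KL}(Q\|\Pi),\qquad r_n^2=\varepsilon_n^3+n^{-1}\log\bar p.
$$

*Step 1: a lower bound on $\mathcal L$.* Let $Q_0$ include exactly the nonzero regression coefficients of $\theta^\circ$ from Lemma S2. Give these coefficients and the two effects normal factors centered at $\theta^\circ$, with variance $n^{-2}$. Give $\sigma^2$ the factor $\mathrm{IG}(n^2,n^2\sigma^{\circ2})$. Condition 3 yields $\mathrm{KL}(Q_0\|\Pi)\le C\log\bar p$.

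Given the data and $\theta^\circ$, the labels and Pólya-Gamma variables are independent. Use their conditional laws as their variational factors. The augmented ELBO is then $\log L_n(\theta^\circ)-\mathrm{KL}(Q_0\|\Pi)$ plus the expected change in the complete-data log-likelihood from $\theta^\circ$ to $\theta$.

That log-likelihood is quadratic in $(\beta,\alpha,\gamma)$ given $\sigma$, and the Pólya-Gamma means are at most $1/4$. Only boundedly many coordinates move, each by order $1/n$. So the expected change is $O\{n^{-1}\sum_i(1+Y_i^2)\}=O_P(1)$.

The positive part of $\log\{L_0/L_n(\theta^\circ)\}$ has mean at most $n\mathcal K(\theta^\circ)+1\le Cnr_n^2$. An augmented ELBO never exceeds the ELBO of its $\theta$-marginal, and the exact posterior maximizes $\mathcal L$. Hence all three choices of $\hat Q_n$ satisfy

$$
\mathcal L(\hat Q_n)\ge-O_P(nr_n^2).\tag{S.14}
$$

*Step 2: testing.* Fix $C_2>0$. For a large constant $C'$, consider the sieve of parameters with at most $C'b_nnr_n^2/\log\bar p$ nonzero coefficients and

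$$
\bar p^{-C'}\le\sigma^2\le\exp(C'nr_n^2),\qquad |\beta_j|/\sigma,\ |\alpha_k|/\sigma,\ |\gamma_j|\le\bar p^{\,C'}.
$$

The prior probability of at least $j$ nonzero coefficients is at most $\{p\max(q_\beta,q_\gamma)\}^j/j!$. With the normal and inverse gamma tails, this bounds the prior mass outside the sieve by $\exp(-2C_2nr_n^2)$.

On the sieve, the density is Hellinger-Lipschitz in $(\log\sigma,\beta/\sigma,\alpha/\sigma,\gamma)$, with a constant polynomial in $\bar p$. The sieve therefore has $r_n$-entropy $O(b_nnr_n^2)$.

For any density at Hellinger distance $s$ from the truth, there is a test of the truth against the $s/2$-ball around that density with both errors at most $\exp(-cns^2)$, where $c$ is universal (Ghosal et al., 2000, Section 7). Combine these tests over a cover, and apply Fubini's theorem and Markov's inequality. For some $C_3$, with probability tending to one,

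$$
\int_{\mathcal B}\frac{L_n}{L_0}\,d\Pi\le\exp(-C_2nr_n^2),\qquad \mathcal B=\{d_H>C_3\sqrt{b_n}\,r_n\}.
$$

*Step 3: part (i).* For every $s>0$, the Donsker–Varadhan inequality gives

$$
\mathcal L(\hat Q_n)+s\,\hat Q_n(\mathcal B)\le\log\int\exp(s1_{\mathcal B})\frac{L_n}{L_0}\,d\Pi.\tag{S.15}
$$

Take $s=C_2nr_n^2$. Since $\int(L_n/L_0)\,d\Pi$ has mean one, the right side is at most $O_P(1)$. By (S.14), $\hat Q_n(\mathcal B)\le O_P(1)/C_2+o_P(1)$, where the $O_P(1)$ term does not depend on $C_2$.

As $C_2$ is arbitrary and $\sqrt{b_n}\,r_n=a_n\varepsilon_n$, we get $\hat Q_n(d_H\le M_na_n\varepsilon_n)\to1$ in probability. We may assume $M_na_n\to0$, because the claim is stronger for smaller $M_n$. Lemma S3 with $a=M_na_n$ then gives $H\ge c\varepsilon_n/\sqrt{M_na_n}$ on this set, which proves (i).

*Step 4: part (ii).* Let $\mathcal K^*=\min\mathcal K$. Step 1 with $\theta^\circ$ a minimizer, together with the law of large numbers, gives $\mathcal L(\hat Q_n)\ge-n\{\mathcal K^*+o_P(1)\}$.

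Repeat Step 2 with $nr_n^2$ replaced by $n$. The dimension is fixed, so the entropy at any fixed radius is $O(\log n)$. With $a$ as in the proof of Theorem 2, the integral of $L_n/L_0$ over $\{d_H>a\varepsilon\}$ is at most $\exp(-cna^2\varepsilon^2)$ with probability tending to one. For $C_1$ large, $ca^2\varepsilon^2>\mathcal K^*$.

On the compact set $\{d_H\le a\varepsilon\}$, the uniform law of large numbers applies. So the integral outside any neighborhood of the minimizers is at most $\exp\{-n(\mathcal K^*+c')\}$ for some $c'>0$. The whole integral is at most $\exp\{-n(\mathcal K^*-o_P(1))\}$. Applying (S.15) to the complement of the neighborhood, with $s=c'n$, proves (ii). ∎
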